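# How Finely Can One Transmission Resolve? Sharp Limits of Ordered Transmissions with Gaussian Vector Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braca, Marano and Matta showed that a large sensor network can decide between two hypotheses by listening only to the sensor whose observation has the largest modulus. We ask how finely that sensor, or a few sensors, can resolve an unknown state. Each of $n$ sensors observes a vector $\theta$, lying in a known ball of fixed dimension $d\ge2$, in standard Gaussian noise. A fixed number $k$ of sensors transmit, selected by arbitrary ideal timers that can be reset after each transmission.

We prove that the minimax root-mean-square error has order $(\log n)^{-(1-2^{-k})/2}$ for $k<d$, and $(\log n)^{-1/2}$ for $k\ge d$. The same orders give the separation needed to test a worst-case pair of composite hypotheses. If the timers are never reset, the order stays at $(\log n)^{-1/4}$ for every fixed $k$. Among single-transmission policies, modulus ordering is asymptotically minimax for squared error within a factor $d/(d-1)$. It is also asymptotically Bayes optimal, constant included, for truncated relative squared error under every sufficiently smooth radially nonincreasing prior.

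## I. Introduction

Transmitting is usually the most expensive thing a wireless sensor does, whereas waiting costs little. Ordered transmission schemes exploit this difference. Each sensor converts its observation into a delay, so that the most useful observations arrive first and the others need not be sent.

The one-bit detector of [1], [2] stops at the first arrival. In its simplest form, a sensor that observes the scalar $X_i$ waits for a time $1/|X_i|$ and then announces the sign of $X_i$. This is the *modulus ordered* (MO) system. In Gaussian noise it recovers the sign of an unknown nonzero shift with vanishing error probability as the network grows.

Suppose now that the shift is a vector, for instance a complex amplitude. Can the winner of the race locate it? How close can two hypotheses be before one transmission fails to separate them? Could a better ordering, or a second transmission, do more?

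The difficulty lies in the converse. The first transmission reveals that $n-1$ other sensors have stayed silent, and the designer can choose a different meaning for the silence of each one. A lower bound has to account for all this information.

### A. Related work & motivations

Ordered transmissions were introduced by Blum and Sadler [3], following earlier work on censoring [4]. They were applied to estimation in [5], [6], and Adhikary and Mehta [7] proposed reordering the sensors by feedback after each transmission. The aim of [3], [5]–[7] is to keep the performance of an unordered system while saving messages. The regime of [1], [2], which we adopt, fixes the number of messages and lets the network grow. The theorems of [1] give consistency and an upper bound on the miss probability, but no converse.

Learning a scalar state from an extreme order statistic is studied by Di Tillio, Ottaviani and Sørensen [8]. Hadar and Shayevitz [9] use extreme samples to estimate correlations, with one extreme per coordinate in the vector case. Our scheme for $k\ge d$ uses the same elementary device. Extremes also appear in the compression and detection scheme of [10]. The lower bounds for distributed Gaussian mean estimation in [11], [12] charge for bits, so they do not cover real-valued messages and free silence. We know of no earlier determination of the accuracy attainable with a fixed number of transmissions in dimension $d\ge 2$.

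Our proofs borrow three ideas. The integration by parts is the one behind the van Trees inequality [13]. The score of a transcript is handled as a conditional expectation of the full score, as in [14]. The exchange inequality of Lemma 3 is a finite-sample relative of the Mecke formula [15]. The new step combines them to show that the score contributed by the silent sensors must be nearly parallel to the winner's observation.

### B. Main results & organization

All results concern standard Gaussian noise, a bounded parameter of fixed dimension, and exact timing.

Theorem 1 gives the optimal error order for every fixed number of transmissions. Theorem 2 compares the MO system with all single-transmission policies at the level of constants. Theorem 3 shows that further transmissions, in fixed number, improve the order only if the timers are reset. Theorem 4 gives the corresponding threshold for composite hypothesis tests.

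Section II sets up the model and Section III states the theorems. Section IV draws some consequences and Section V concludes. The theorems are proved in the appendices.

## II. Problem statement

### A. Preliminaries

Fix $d\ge2$ and $R>0$, and let $B=\{\theta\in\mathbb R^d:|\theta|\le R\}$. Sensor $i$ observes
$$X_i=\theta+\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where $\theta\in B$ and the $\xi_i$ are independent standard Gaussian vectors. Put $L=L_n=\sqrt{2\log n}$. We write $\operatorname{dir}(x)=x/|x|$, with $\operatorname{dir}(0)$ a fixed unit vector.

**Definition 1** *(Transmission policy)* Let $1\le k<n$, and let $H_0=U$ be a random seed independent of the parameter and the noise. In round $j=1,\dots,k$, each sensor $i$ that has not yet transmitted sets a timer
$$\tau_{j,i}(X_i,H_{j-1})\in[0,\infty].$$
The sensor $I_j$ with the smallest timer transmits, ties going to the lowest index, and the history becomes $H_j=(H_{j-1},I_j,X_{I_j})$. The final estimate or decision is a function of $H_k$. All these functions are arbitrary measurable maps and may depend on $n$. The policy is *static* if its timers have the form $\tau_i(X_i,U)$ in every round. $\diamond$

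The definition is generous to the designer. The firing times are functions of $H_k$, private randomization can be placed in $U$, and quantized messages are a special case. A change of rule after a period of silence can be written into the timers. If all timers are infinite, the definition still makes one sensor transmit, which only adds information.

Broadcasts to the sensors are not charged. The orderings of [1] and [3] are static, as is every policy with $k=1$.

The scale that governs our results is
$$\rho_{n,k}=\begin{cases}L^{-(1-2^{-k})},&k<d,\\ L^{-1},&k\ge d.\end{cases} \tag{2}$$

A prior density $\pi$ is called *regular* if $\pi=\psi^2$, where $\psi$ is infinitely differentiable on $\mathbb R^d$ and vanishes outside $B$. The symbols $\mathbb P_\theta,\mathbb E_\theta$ refer to a fixed parameter, while $\mathbb P,\mathbb E$ also average over the prior. Unless stated otherwise, constants $C$ may depend on $d,R,k,\pi$, but not on $n$ or on the policy.

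### B. Estimator and detector design

**Definition 2** *(Recentered MO policy and coordinate policy)* If $k<d$, form $k$ disjoint groups of $m=\lfloor n/k\rfloor$ sensors and put $\hat\theta_0=0$. In round $j$ only group $j$ competes, with timers $1/|X_i-\hat\theta_{j-1}|$. The estimate is updated to
$$\hat\theta_j=\Pi_B\big(X_{I_j}-L_m\operatorname{dir}(X_{I_j}-\hat\theta_{j-1})\big), \tag{3}$$
where $\Pi_B$ is the projection onto $B$. The output is $\hat\theta=\hat\theta_k$.

If $k\ge d$, form $d$ groups of $m=\lfloor n/d\rfloor$ sensors. In round $j\le d$, the member of group $j$ with the largest $j$th coordinate transmits. That coordinate, minus the expected maximum of $m$ standard normal variables, is the $j$th coordinate of $\hat\theta$. Later rounds are ignored. $\diamond$

For $k=1$ the timers are $1/|X_i|$, and we call this the *MO policy*. The winner moves its observation a distance $L$ toward the origin and projects it onto $B$.

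To test $\mathcal H_0:\theta\in\Theta_0$ against $\mathcal H_1:\theta\in\Theta_1$, we decide for the set nearer to $\hat\theta$. When $k=1$ the winner can compute this decision itself, so it sends one bit.

## III. Asymptotic analysis

### A. Relevant background

**Lemma 1** *(Gaussian extremes)* We have
$$\varepsilon_n:=n\,\mathbb E\big[|\xi_1|^2;\,|\xi_1|>L+1\big]\to0, \tag{4}$$
so that $\mathbb E\max_i|\xi_i|\le L+2$ for large $n$. For a unit vector $u$,
$$\begin{aligned}\mathbb P\big(\max_i|\xi_i|>L+t\big)&\le CL^de^{-Lt},&&t\ge0,\\ \mathbb P\big(\max_i u\cdot\xi_i\le L-t\big)&\le CLe^{-Lt/2},&&0\le t\le L.\end{aligned} \tag{5}$$
Moreover, $\operatorname{Var}(\max_i u\cdot\xi_i)\le C/L^2$. $\diamond$

*Proof:* For $x\ge1$, polar coordinates give $\mathbb E[|\xi_1|^2;|\xi_1|>x]\le Cx^de^{-x^2/2}$. Since $n=e^{L^2/2}$, this yields (4) and the first bound in (5). The second follows from $\mathbb P(u\cdot\xi_1>x)\ge e^{-x^2/2}/(C(1+x))$ for $x\ge0$, together with $(1-p)^n\le1/(np)$. The variance bound is classical; see [16] or [9, Eq. (19)]. $\bullet$

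For a regular prior, define
$$\sigma=\nabla\log\pi(\theta),\qquad g=\mathbb E|\sigma|=\int|\nabla\pi|,$$
$$s=\sigma+\sum_{i=1}^n\xi_i,\qquad s_j=\mathbb E[s\mid\theta,H_j].$$
All derivatives below are taken in $\theta$, with the history held fixed.

**Lemma 2** *(Integration by parts)* Let $v$ be a unit vector determined by $H_j$. If $G(\theta,H_j)$ is bounded and uniformly Lipschitz along $v$ for $\theta\in B$, then
$$\mathbb E\,\partial_vG=-\mathbb E[G\,v\cdot s_j]. \tag{6}$$
Hence $\mathbb E\operatorname{div}F=-\mathbb E[F\cdot s_j]$ for bounded Lipschitz vector fields $F(\theta,H_j)$. If the event $A$ and the estimate $\hat\theta$ are determined by $H_j$, then
$$\mathbb P(A,\ |\hat\theta-\theta|<t)\le t\,\mathbb E\big[\mathbf 1_A|v\cdot s_j|\big]. \tag{7}$$
Finally, let $Q(\theta,H_j)$ be an orthogonal projector that is smooth in $\theta$, with first two derivatives bounded on $B$ by $K$. Then
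$$\mathbb E|Qs|^2\le n\,\mathbb E\operatorname{tr}Q+C, \tag{8}$$
where $C$ depends only on $d,\pi,K$. $\diamond$

*Proof:* Given $U$, the parameter and the observations have joint density $p=\pi(\theta)\prod_i\varphi(x_i-\theta)$, where $\varphi$ is the standard Gaussian density. The history is a function of $U$ and the observations alone. Almost everywhere,
$$\nabla p=ps,\qquad \nabla^2p=p\,(ss^{\mathsf T}+\nabla^2\log\pi-nI).$$
Integrating by parts along $v$, and then conditioning on $(\theta,H_j)$, gives (6). For (7), take $G$ to be $\mathbf 1_A$ times $v\cdot(\theta-\hat\theta)$ clipped to $[-t,t]$. For (8), integrate $\operatorname{tr}(Q\nabla^2p)$ by parts twice, and note that $\pi\nabla^2\log\pi=\nabla^2\pi-4\nabla\psi\nabla\psi^{\mathsf T}$ is bounded on $\{\pi>0\}$. $\bullet$

The next lemma compares the values ruled out by silence with the values actually transmitted.

**Lemma 3** *(Exchange)* Let $Z_1,\dots,Z_m$ be independent random vectors with laws $\nu_i$ and means $\bar z_i$. Order them by fixed timers $\tau_i(Z_i)$, with ties going to the lowest index. Call the order $I_1,I_2,\dots$, and fix $j<m$. For a *silent* index $i\notin\{I_1,\dots,I_j\}$, let $S_i$ be the set of values that would place $i$ after $I_j$, and define the measure
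$$\Lambda_i(dz)=\frac{\mathbf 1\{z\notin S_i\}\,\nu_i(dz)}{\nu_i(S_i)}.$$
Given the first $j$ indices and their values, the silent $Z_i$ are independent, with laws $\nu_i(\cdot\mid S_i)$ and means
$$\bar z_i-\int(z-\bar z_i)\,\Lambda_i(dz). \tag{9}$$
For all nonnegative measurable functions $f_i$,
$$\mathbb E\sum_{i\text{ silent}}\int f_i(z,Z_{I_j})\,\Lambda_i(dz)\le\mathbb E\sum_{l\le j}f_{I_l}(Z_{I_l},Z_{I_{j+1}}). \tag{10}$$
$\diamond$

*Proof:* Once the first $j$ indices and values are prescribed, the only constraints on the other vectors are $Z_i\in S_i$. This gives the conditional laws, and $\nu_i(S_i)>0$ almost surely. Equation (9) follows from $\int(z-\bar z_i)\,d\nu_i=0$.

For (10), fix $i$ and condition on all the other vectors. Let $J$ be the $j$th index in their order, and let $S$ be the set of values that place $i$ after $J$. If $Z_i\in S$, then $i$ is silent, $I_j=J$ and $S_i=S$. Otherwise $i$ is among the first $j$, and $I_{j+1}=J$. Index $i$ therefore contributes $\int_{S^c}f_i(z,Z_J)\,\nu_i(dz)$ to the right side. It contributes the same amount to the left side if $\nu_i(S)>0$, and nothing otherwise. $\bullet$

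We also use two elementary facts. First, for a unit vector $e$,
$$|z|^2-(e\cdot z)^2\le2|z|\,(|z|-e\cdot z), \tag{11}$$
and therefore
$$|z|^2-(e\cdot z)^2\le2(L+1)(|z|-e\cdot z)+|z|^2\mathbf 1\{|z|>L+1\}. \tag{12}$$
Second, if a standard Gaussian vector $\xi$ lies in $S$ with probability $p>0$, then
$$\big|\mathbb E[\xi\mid\xi\in S]\big|^2\le\frac{1-p}{p}. \tag{13}$$
This is the Cauchy–Schwarz inequality for the covariance of $e\cdot\xi$ and $\mathbf 1\{\xi\in S\}$.

### B. Asymptotic resolution

A heuristic picture explains (2). The winning observation has norm about $L$, so its likelihood varies on the scale $1/L$ in its own direction and slowly in the others. Silence confines $\theta$ to a roughly convex region, and the winner places it in a cap of that region of depth $1/L$. In a ball of radius $r$, such a cap has width about $\sqrt{r/L}$. Iterating $r\mapsto\sqrt{r/L}$ gives the first line of (2). Each round also pins down one direction to within $1/L$, and after $d$ rounds no direction is left.

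**Theorem 1** *(Resolution of $k$ transmissions)* In model (1), fix $d\ge2$, $R>0$ and $k\ge1$. The following hold for all sufficiently large $n$.

*i)* The policy of Definition 2 satisfies
$$\sup_{\theta\in B}\mathbb E_\theta|\hat\theta-\theta|^2\le C\rho_{n,k}^2 .$$

*ii)* Under any regular prior, every policy with $k$ transmissions satisfies
$$\mathbb P(|\hat\theta-\theta|<t)\le\frac{Ct}{\rho_{n,k}}\qquad\text{for all }t>0 .$$

In particular, the minimax root-mean-square error is of exact order $\rho_{n,k}$. $\diamond$

*Proof:* See Appendix A.

Part *ii)* is a strong converse: accuracy $o(\rho_{n,k})$ is reached with probability tending to zero. For one transmission we can also compare constants.

**Theorem 2** *(Optimality of modulus ordering)* In model (1), fix $d\ge2$ and $R>0$. The infima below range over all policies with one transmission.

*i)* For every regular prior that is a nonincreasing function of $|\theta|$,
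$$\lim_{n\to\infty}L\,\inf\,\mathbb E\min\Big\{1,\frac{|\hat\theta-\theta|^2}{|\theta|^2}\Big\}=(d-1)\,\mathbb E\frac1{|\theta|},$$
and the MO policy attains this limit.

*ii)* The minimax squared error satisfies
$$\liminf_{n\to\infty}L\,\inf\,\sup_{\theta\in B}\mathbb E_\theta|\hat\theta-\theta|^2\ge\frac{(d-1)^2}{d}R,$$
while the MO policy satisfies $L\sup_{\theta\in B}\mathbb E_\theta|\hat\theta-\theta|^2\le(d-1)R+o(1)$. $\diamond$

*Proof:* See Appendix B.

*Remark.* The MO policy does not use the prior, so one rule is optimal for all the priors in part *i)* at once.

The policies of Definition 2 change their timers between rounds. The next result shows that the gains in Theorem 1 depend on this.

**Theorem 3** *(Static orderings)* In model (1), fix $d\ge2$, $R>0$ and a regular prior. There is a constant $C$, independent of both $n$ and $k$, such that every static policy with $1\le k<n$ transmissions satisfies
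$$\mathbb P(|\hat\theta-\theta|<t)\le Ct\sqrt{kL}\qquad\text{for all }t>0 .$$
For each fixed $k$, the minimax root-mean-square error over static policies is therefore of exact order $(\log n)^{-1/4}$. $\diamond$

*Proof:* See Appendix C.

We now return to detection. For nonempty sets $\Theta_0,\Theta_1\subset B$, which may depend on $n$, let
$$\alpha_n=\sup_{\theta\in\Theta_0}\mathbb P_\theta(\text{decide }\mathcal H_1),\qquad\beta_n=\sup_{\theta\in\Theta_1}\mathbb P_\theta(\text{decide }\mathcal H_0).$$

**Theorem 4** *(Detection threshold)* In model (1), fix $d\ge2$, $R>0$ and $k\ge1$, and let $\delta_n>0$.

*i)* If $\delta_n/\rho_{n,k}\to\infty$, the detector of Section II-B has $\alpha_n+\beta_n\to0$, uniformly over all pairs $\Theta_0,\Theta_1$ at distance at least $\delta_n$.

*ii)* If $\delta_n/\rho_{n,k}\to0$, there are pairs at distance at least $\delta_n$ for which every policy with $k$ transmissions has $\alpha_n+\beta_n\ge1-o(1)$. This includes policies designed for those pairs.

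For static policies with $k$ transmissions, the same two statements hold with $\rho_{n,1}$ in place of $\rho_{n,k}$, the detector in *i)* being the one-bit MO detector. $\diamond$

*Proof:* See Appendix D.

## IV. Applications

### A. The value of another transmission

By Theorem 1 the optimal error has order $(\log n)^{-a}$, with $a$ as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $d=2$ | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| $d=3$ | $1/4$ | $3/8$ | $1/2$ | $1/2$ |
| $d=4$ | $1/4$ | $3/8$ | $7/16$ | $1/2$ |

For static policies every entry becomes $1/4$. Theorem 3 also shows that a static policy needs at least a constant times $\sqrt{\log n}$ transmissions to reach worst-case error $O(1/L)$. With resetting, $d$ transmissions suffice.

### B. Signal constellations

Suppose $\theta$ belongs to a fixed finite constellation. The MO winner can identify it consistently by announcing the constellation point nearest to (3).

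Announcing its local maximum-likelihood decision would not work in general. A point in the interior of the constellation's convex hull has a bounded decision region, and the winner's observation leaves every bounded set with probability tending to one. Subtracting $L$ in (3) corrects this selection bias.

### C. A budget on the mean number of transmissions

Allow a random number $K$ of transmissions, with no charge for a final round in which nobody speaks. Suppose that $\mathbb E_\theta K\le\kappa$ for all $\theta$, where $\kappa\ge1$ is fixed, and put $k=\lfloor\kappa\rfloor$.

On $\{K\le k\}$, the output agrees with that of the policy that stops after round $k$ and acts as if silence followed. Under a regular prior, Theorem 1 and Markov's inequality give
$$\mathbb P(|\hat\theta-\theta|<t)\le\frac{Ct}{\rho_{n,k}}+\frac{\kappa}{k+1}.$$
The last term is less than one, so the minimax error still has order $\rho_{n,\lfloor\kappa\rfloor}$. An average of $1.99$ transmissions yields the same order as one.

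## V. Summary

For a bounded Gaussian shift in dimension $d\ge2$, one ordered transmission resolves distances of order $(\log n)^{-1/4}$, and modulus ordering attains this order. With timer resets, each further transmission halves the gap between the exponent and $1/2$, until the $d$th closes it. Without resets, no fixed number of transmissions changes the exponent.

We have not closed the factor $d/(d-1)$ in Theorem 2 *ii)* or found the constants for $k\ge2$. Non-Gaussian noise, random network size and clock offsets are not treated.

## Appendix A: Proof of Theorem 1

*Achievability.* For $k\ge d$, each coordinate of $\hat\theta$ is unbiased and has variance $O(L^{-2})$ by Lemma 1.

For $k<d$, we first analyze one round. Let $a=|\vartheta|\le2R$ and $u=\operatorname{dir}(\vartheta)$. Let $Y$ be the vector of largest norm among $\vartheta+\xi_1,\dots,\vartheta+\xi_n$. With $\omega=\operatorname{dir}(Y)$ and $\hat\vartheta=(|Y|-L)\omega$,
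$$\hat\vartheta-\vartheta=(|Y|-L-a)\,\omega+a(\omega-u). \tag{14}$$

We have $a+\max_iu\cdot\xi_i\le|Y|\le a+\max_i|\xi_i|$. For $L\ge2R$, (5) therefore gives
$$\mathbb P\big(\big||Y|-L-a\big|>t\big)\le CL^de^{-Lt/4},\qquad t\ge0. \tag{15}$$
Here lower deviations with $L<t\le2L$ are bounded by (5) at $t=L$, and larger ones are impossible. Integrating (15) shows that the first term of (14) has mean square $O(L^{-2}\log^2L)$.

The winner is selected by norms alone. Hence, given $|Y|$, the direction $\omega$ has density proportional to $e^{\kappa u\cdot\omega}$ on the sphere, where $\kappa=a|Y|$. The variable $V=1-u\cdot\omega$ has density proportional to
$$(x(2-x))^{(d-3)/2}e^{-\kappa x},\qquad0<x<2.$$
Let $\chi(\kappa)$ be the mean of $2\kappa V$ under this density. It is continuous, and $\chi(\kappa)\to d-1$ as $\kappa\to\infty$ by Laplace's method, so it is bounded. Moreover,
$$\mathbb E\big[a^2|\omega-u|^2\,\big|\,|Y|\big]=\frac{a\,\chi(a|Y|)}{|Y|}.$$

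On the event $|Y|<L/2$, use instead the bound $4a^2$ together with (15). It follows that $L\,\mathbb E[a^2|\omega-u|^2]$ is at most $Ca$. It also equals $(d-1)a+o(1)$ uniformly in $a\le2R$, as one sees by treating $a\le L^{-1/2}$ and $a>L^{-1/2}$ separately. Thus, uniformly in $\vartheta$,
$$\mathbb E|\hat\vartheta-\vartheta|^2\le C\Big(\frac{|\vartheta|}L+\frac{\log^2L}{L^2}\Big), \tag{16}$$
$$L\,\mathbb E|\hat\vartheta-\vartheta|^2=(d-1)|\vartheta|+o(1). \tag{17}$$

In round $j$, apply (16) to the fresh group with $\vartheta=\theta-\hat\theta_{j-1}$. Projection onto $B$ cannot increase the error, and $L_m/L\to1$. The worst-case root-mean-square errors $r_j$ therefore satisfy
$$r_0\le R,\qquad r_j^2\le C\big(r_{j-1}/L+L^{-2}\log^2L\big).$$
By induction, $r_j\le CL^{-(1-2^{-j})}$. This proves *i)*.

*Converse, Step 1: decomposition of the score.* Put $\mu_{i,j}=\mathbb E[\xi_i\mid\theta,H_j]$, so that $s_j=\sigma+\sum_i\mu_{i,j}$.

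Apply Lemma 3 to one round at a time. By induction, given $(\theta,H_{j-1})$, the noise vectors of the remaining sensors are independent. Each is a standard Gaussian vector conditioned on a set of some Gaussian measure $p_{i,j-1}>0$. Let $\Lambda_{i,j}$ be the measures that Lemma 3 assigns to round $j$ under these conditional laws. By (9),
$$s_j=s_{j-1}+\eta_j-y_j, \tag{18}$$
where
$$\eta_j=\xi_{I_j}-\mu_{I_j,j-1},\qquad y_j=\sum_{i\text{ silent}}\int(z-\mu_{i,j-1})\,\Lambda_{i,j}(dz).$$
For any orthogonal projector $P$ determined by $H_{j-1}$, the triangle inequality and (10) give
$$\mathbb E|Py_j|\le\mathbb E|P\eta_j|. \tag{19}$$

For a sensor that is silent after round $j$,
$$\frac1{p_{i,j}}=\frac{1+\Lambda_{i,j}(\mathbb R^d)}{p_{i,j-1}}.$$
By (10), the sum $\sum_i\Lambda_{i,j}(\mathbb R^d)$ has conditional mean at most one given $(\theta,H_{j-1})$. Hence $\mathbb E\max_{i\text{ silent}}p_{i,j}^{-1}\le2^j$. Sensor $I_j$ was silent after round $j-1$, so (13) yields $\mathbb E|\mu_{I_j,j-1}|^2\le2^{j-1}$. With $b=R+2^{k/2}$ we obtain, for large $n$,
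$$\mathbb E|\eta_j-X_{I_j}|\le b,\qquad\mathbb E|\eta_j|\le2L. \tag{20}$$
Equations (18)–(20) imply $\mathbb E|s_k|\le g+4kL$, which suffices when $k\ge d$.

*Step 2: silence is aligned with the winner.* Suppose $k<d$, and put $P_0=I$. Choose a unit vector $e_j$ in the range of $P_{j-1}$, as a function of $H_j$, such that
$$P_{j-1}X_{I_j}=|P_{j-1}X_{I_j}|\,e_j .$$
Let $P_j=P_{j-1}-e_je_j^{\mathsf T}$. This is a projector of rank $d-j$, and $P_jX_{I_j}=0$. Define $g_j=\mathbb E|P_js_j|$, so that $g_0=g$.

Since $e_j$ depends only on $H_j$, Lemma 2 gives $\mathbb E[e_j\cdot s_j]=0$. By (18) and (20),
$$\mathbb E[e_j\cdot y_j]=\mathbb E[e_j\cdot\eta_j]+\mathbb E[e_j\cdot s_{j-1}]\ge\mathbb E|P_{j-1}\eta_j|-2b-g_{j-1}.$$
Combining this with (19) gives the key estimate
$$\mathbb E\big[|P_{j-1}y_j|-e_j\cdot y_j\big]\le g_{j-1}+2b. \tag{21}$$

Apply (11) to $z=P_{j-1}y_j$ and use the Cauchy–Schwarz inequality. By (19)–(21),
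$$\mathbb E|P_jy_j|\le\sqrt{2\,\mathbb E|P_{j-1}y_j|\,(g_{j-1}+2b)}\le2\sqrt{L(g_{j-1}+2b)}.$$
Also, $\mathbb E|P_j\eta_j|\le b$ because $P_jX_{I_j}=0$. Projecting (18), we find
$$g_j\le g_{j-1}+b+2\sqrt{L(g_{j-1}+2b)}.$$
By induction, $g_k\le CL^{1-2^{-k}}$.

*Step 3: conclusion.* If $k<d$, choose a unit vector $v$ in the range of $P_k$ as a function of $H_k$. If $k\ge d$, take any fixed unit vector. In both cases,
$$\mathbb E|v\cdot s_k|\le C/\rho_{n,k}. \tag{22}$$
Now (7) proves *ii)*. Taking $t=\rho_{n,k}/(2C)$ gives the minimax lower bound. $\bullet$

## Appendix B: Proof of Theorem 2

We need a second-moment bound, which will also serve in Appendix C. For a static policy, apply Lemma 3 to the noise vectors given $(\theta,U)$, with $j=k$, and let $\Lambda=\sum_{i\text{ silent}}\Lambda_i$.

**Lemma 4** *(Information in a subspace)* For a static policy, and a projector $Q(\theta,H_k)$ as in Lemma 2 with rank at least one,
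$$\mathbb E|Qs_k|^2\le\mathbb E\int|Qz|^2\Lambda(dz)+kd+C,$$
where $C$ is the constant in (8). $\diamond$

*Proof:* For silent $i$, let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $\xi_i$ given $(\theta,H_k)$, and let $p_i$ be the Gaussian measure of $S_i$. By conditional independence,
$$\mathbb E\big[|Qs|^2\,\big|\,\theta,H_k\big]=|Qs_k|^2+\sum_{i\text{ silent}}\operatorname{tr}(Q\Sigma_i).$$
Splitting the Gaussian integral of $|Qz|^2$ over $S_i$ and its complement gives
$$\frac{\operatorname{tr}Q}{p_i}=\operatorname{tr}(Q\Sigma_i)+|Q\mu_i|^2+\int|Qz|^2\Lambda_i(dz).$$
By (13), $|Q\mu_i|^2\le(p_i^{-1}-1)\operatorname{tr}Q$. Therefore
$$\operatorname{tr}Q-\operatorname{tr}(Q\Sigma_i)\le\int|Qz|^2\Lambda_i(dz).$$
Sum over the $n-k$ silent sensors and apply (8). $\bullet$

Both lower bounds of the theorem follow from the next inequality.

**Lemma 5** *(Weighted risk)* Let $\pi$ be regular, let $w$ be smooth and positive on $\mathbb R^d$, and put $\gamma=(d-1)\mathbb E\,w(\theta)$. For any sequence of single-transmission policies, let
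$$r=\liminf_{n\to\infty}L\,\mathbb E\min\{1,w(\theta)^2|\hat\theta-\theta|^2\}.$$
If $r$ is finite, then $\gamma^2\le r\,(r+2g-2\gamma)$. $\diamond$

*Proof:* Constants in this proof may depend on $w$. We may assume $\hat\theta\in B$ and pass to a subsequence along which the limit is $r$. Then $\hat\theta-\theta\to0$ in probability. Write
$$X=X_{I_1},\qquad\xi=X-\theta,\qquad e=\operatorname{dir}(X),\qquad y=\int z\,\Lambda(dz),$$
so that $s_1=\sigma+\xi-y$.

*Step 1: $|X|\to\infty$ in probability.* Fix $K$ and let $A=\{|X|\le K\}$. Lemma 2 with $F=\mathbf 1_Ae$ gives
$$\mathbb E[\mathbf 1_A\,e\cdot y]=\mathbb E[\mathbf 1_A\,e\cdot(\sigma+\xi)]\le g+K+R.$$
The nonnegative variable $|y|-e\cdot y$ has bounded mean by (21). Hence $\mathbb E[\mathbf 1_A|s_1|]\le C_K$, with $C_K$ independent of $n$. By (7),
$$\mathbb P(A)\le C_Kt+\mathbb P(|\hat\theta-\theta|\ge t)$$
for every $t>0$. Thus $\mathbb P(A)\to0$.

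*Step 2: a tilted direction.* Define
$$u=(I-ee^{\mathsf T})(\theta-\hat\theta),\qquad c=\frac{w(\theta)u}{\sqrt{1+w(\theta)^2|u|^2}},$$
$$q=\frac{e+c}{\sqrt{1+|c|^2}},\qquad Q=I-qq^{\mathsf T}.$$
Since $c\perp e$, the vector $q$ has unit length. The first two derivatives of these fields are bounded on $B$, uniformly in $n$ and in the history. Also $|c|^2\le\min\{1,w^2|\hat\theta-\theta|^2\}$, so
$$L\,\mathbb E|c|^2\le r+o(1). \tag{23}$$

Where $u=0$, both $q$ and $Qc$ have Jacobian $w(\theta)(I-ee^{\mathsf T})$. Their divergences are smooth functions of $(u,e,w,\nabla w)$, so both equal $(d-1)w(\theta)+O(|u|)$. Consequently,
$$\mathbb E\operatorname{div}q\to\gamma,\qquad\mathbb E\operatorname{div}(Qc)\to\gamma. \tag{24}$$

*Step 3: alignment with $q$.* Let $\Delta=\mathbb E\int(|z|-q\cdot z)\,\Lambda(dz)$. By (10), and then Lemma 2 with $F=q$,
$$\Delta\le\mathbb E|\xi|-\mathbb E[q\cdot y]=\mathbb E\big[|\xi|-q\cdot\xi\big]-\mathbb E[q\cdot\sigma]-\mathbb E\operatorname{div}q.$$
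We decompose
$$|\xi|-q\cdot\xi=\big(|X-\theta|-|X|+e\cdot\theta\big)+|X|(1-q\cdot e)+(q-e)\cdot\theta.$$

The first term lies between $0$ and $\min\{2R,R^2/(2|X|)\}$, so its mean tends to zero by Step 1. The second is at most $|X||c|^2/2$, whose mean is at most $r/2+o(1)$ by (4) and (23). The third has modulus at most $R|c|$, whose mean tends to zero. Using (24) and $|\mathbb E[q\cdot\sigma]|\le g$, we get
$$\Delta\le r/2+g-\gamma+o(1).$$

*Step 4: conclusion.* Inequalities (12) and (10) give
$$\mathbb E\int|Qz|^2\Lambda(dz)\le2(L+1)\Delta+\varepsilon_n.$$
By Lemma 4, it follows that
$$\mathbb E|Qs_1|^2\le L\big(r+2g-2\gamma+o(1)\big).$$
Finally, Lemma 2 and the Cauchy–Schwarz inequality yield
$$\big(\mathbb E\operatorname{div}(Qc)\big)^2=\big(\mathbb E[c\cdot Qs_1]\big)^2\le\mathbb E|c|^2\;\mathbb E|Qs_1|^2.$$
Let $n\to\infty$ and use (23) and (24). $\bullet$

*Proof of part i).* For a radially nonincreasing regular prior,
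$$g=-\int\frac{\theta}{|\theta|}\cdot\nabla\pi\,d\theta=(d-1)\,\mathbb E\frac1{|\theta|}. \tag{25}$$
Take any sequence of policies, and let $r_*$ be the lower limit of $L$ times its risk. We may assume that $r_*$ is finite. Apply Lemma 5 with $w=(|\theta|^2+\epsilon)^{-1/2}$. The corresponding values satisfy $r_\epsilon\le r_*$, and $\gamma_\epsilon\uparrow g$ as $\epsilon\downarrow0$. Hence
$$\gamma_\epsilon^2\le r_*(r_*+2g-2\gamma_\epsilon).$$
Letting $\epsilon\downarrow0$ gives $r_*\ge g$.

For the MO policy and fixed $\theta\ne0$, (17) shows that $L$ times the conditional risk has upper limit at most $(d-1)/|\theta|$. By (16) and $\min\{1,x\}\le x^{3/4}$, the same quantity is at most
$$\frac C{|\theta|}+L\Big(\frac{C\log L}{L|\theta|}\Big)^{3/2}\le C\big(|\theta|^{-1}+|\theta|^{-3/2}\big).$$
This is integrable against $\pi$ because $d\ge2$. The reverse Fatou lemma and (25) give the matching upper bound.

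*Proof of part ii).* Apply Lemma 5 with the constant weight $w=g/(d-1)$. Then $\gamma=g$, so $r\ge g$, and
$$\liminf_{n\to\infty}L\,\mathbb E|\hat\theta-\theta|^2\ge\frac{(d-1)^2}{g}.$$
Now take radially nonincreasing regular priors that converge boundedly to the uniform density on $B$. By (25), $g\to d/R$. Since the worst-case risk dominates every Bayes risk, the lower bound follows. The upper bound follows from (17). $\bullet$

## Appendix C: Proof of Theorem 3

Static timers order all $n$ sensors, so $I_{k+1}$ is defined even though that sensor does not transmit. In this appendix, put $e_j=\operatorname{dir}(X_{I_j})$ and
$$A_j=\mathbb E\sum_{l\le j}\big(|\xi_{I_l}|-e_{j+1}\cdot\xi_{I_l}\big),\qquad A_0=0.$$
We first bound $A_k$, which shows that successive winners point in nearly the same direction.

Fix $j\le k$. Let $e^{(i)}$ be the direction of the $j$th observation in the order obtained by deleting sensor $i$. It is independent of $\xi_i$, so
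$$\mathbb E\sum_ie^{(i)}\cdot\xi_i=0.$$
We have $e^{(i)}=e_{j+1}$ if $i\in\{I_1,\dots,I_j\}$, and $e^{(i)}=e_j$ otherwise. Lemma 2 also gives $\mathbb E[e_j\cdot s]=0$. Subtracting the two identities,
$$\mathbb E\Big[(e_j-e_{j+1})\cdot\sum_{l\le j}\xi_{I_l}\Big]=-\mathbb E[e_j\cdot\sigma]\le g.$$
Since $|\xi_{I_j}|-e_j\cdot\xi_{I_j}\le2R$, it follows that $A_j\le A_{j-1}+g+2R$. Thus $A_k\le k(g+2R)$.

Let $Q=I-e_ke_k^{\mathsf T}$. Conditionally on $(\theta,U)$, apply (10) with
$$f_i(z,z')=|z|^2-\big(z\cdot\operatorname{dir}(\theta+z')\big)^2.$$
Together with (12), this gives
$$\mathbb E\int|Qz|^2\Lambda(dz)\le\mathbb E\sum_{l\le k}\big(|\xi_{I_l}|^2-(e_{k+1}\cdot\xi_{I_l})^2\big)\le2(L+1)A_k+\varepsilon_n.$$

The projector $Q$ depends only on $H_k$. Lemma 4 therefore yields $\mathbb E|Qs_k|^2\le CkL$, with $C$ independent of $n$ and $k$. Choose a unit vector $v\perp e_k$ as a function of $H_k$. Then
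$$\mathbb E|v\cdot s_k|\le C\sqrt{kL}, \tag{26}$$
and (7) gives the claimed bound. For fixed $k$, the matching order is attained by using the MO timers and ignoring all transmissions after the first. $\bullet$

## Appendix D: Proof of Theorem 4

The nearest-set decision can be wrong only if $|\hat\theta-\theta|\ge\delta_n/2$. Part *i)* follows from Theorem 1 and Markov's inequality.

For part *ii)*, fix a regular prior and write $\delta=\delta_n$. Put $\rho=\rho_{n,k}$, or $\rho=\rho_{n,1}$ in the static case. By (22) or (26), every policy has a unit vector $v$, determined by $H_k$, with $\mathbb E|v\cdot s_k|\le C/\rho$. We construct hypotheses that alternate rapidly along every line, whatever $v$ may be.

*The hypotheses.* Let $\ell=\sqrt{\delta\rho}$ and $T=(\rho/\delta)^{1/4}$. Then
$$\ell/\rho\to0,\qquad T\to\infty,\qquad T\delta/\ell\to0.$$
Partition $\mathbb R^d$ into a grid of half-open cubes of side $\ell$. On the cube with center $z$, set
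$$h(\theta)=(-1)^{\lfloor T|\theta-z|^2/\ell^2\rfloor}.$$
Let $\Theta_1$ consist of the points of $B$ on whose open $\delta$-neighborhood $h$ equals $+1$. Define $\Theta_0$ in the same way with $-1$. These sets are at distance at least $\delta$.

A point of $B$ outside both sets lies within $\delta$ of a face of its cube, or of one of at most $dT/4$ spheres of radius at most $\sqrt d\,\ell/2$. Such points occupy a fraction $O(T\delta/\ell)$ of each cube. Since $\pi$ is bounded,
$$\mathbb P(\theta\notin\Theta_0\cup\Theta_1)\to0. \tag{27}$$

*Cancellation along lines.* Within one cube, the restriction of $h$ to a line has the form $(-1)^{\lfloor Tt^2/\ell^2+a\rfloor}$. Here $a$ is a constant, and $t$ is arc length measured from the point of the line nearest the center.

For $t\ge0$, this function alternates in sign on intervals of length at most $\ell/\sqrt T$, and the lengths decrease from the second interval onward. Its integral over any interval of the real line therefore has modulus at most $4\ell/\sqrt T$.

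Apart from its endpoints, a segment of length $\ell$ passes through at most $d+1$ cubes. Hence, for every $\theta$ and every unit vector $v$, the average
$$\bar h(\theta)=\frac1\ell\int_0^\ell h(\theta+tv)\,dt$$
satisfies $|\bar h|\le4(d+1)/\sqrt T$.

*The error probability.* Let $D\in\{-1,+1\}$ be the decision, with $+1$ standing for $\mathcal H_1$, and put
$$G=D\int_0^\ell\Big(1-\frac t\ell\Big)h(\theta+tv)\,dt.$$
Then $|G|\le\ell/2$, the function $G$ is Lipschitz along $v$, and $\partial_vG=D(\bar h-h)$ almost everywhere. By (6),
$$\big|\mathbb E[Dh(\theta)]\big|\le\frac{4(d+1)}{\sqrt T}+\frac{C\ell}{\rho}\to0,$$
uniformly over policies.

The same bound holds for the constant decision $D=1$. Thus $\mathbb P(h(\theta)=1)\to1/2$ and $\mathbb P(D\ne h(\theta))\to1/2$. On the other hand, (27) gives
$$\mathbb P(D\ne h(\theta))\le\alpha_n\mathbb P(h(\theta)=-1)+\beta_n\mathbb P(h(\theta)=1)+o(1).$$
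Therefore $\alpha_n+\beta_n\ge1-o(1)$. $\bullet$
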